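# Global Optimization Guarantees for Weight Normalization at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight normalization (WeightNorm) confines the weights of each neuron to a sphere. Known training guarantees for deep WeightNorm networks either stop at stationarity or assume a curvature condition along the trajectory. We prove global guarantees for fully connected tanh and logistic networks of any depth $L$, without skip connections, on $n$ generic inputs with arbitrary labels. For the landscape, we show that if each neuron is normalized in its own generic Euclidean norm and the width exceeds $n^2/4+n$, then *every local minimum of the square loss has zero loss*. The norms may be arbitrarily close to the standard one, for which we show that spurious minima exist at every width and depth. For training, we keep the standard norm, fix generic gains and a large output gain, and multiply the loss by a random factor arbitrarily close to one. At width $O(n^2+nL)$, gradient descent then drives the loss to zero for every learning rate and from almost every initialization.

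## 1 Introduction

WeightNorm was proposed by Salimans and Kingma (2016) to make neural networks easier to train. It divides each weight vector by its length and multiplies the result by a scalar gain. Cisneros-Velarde et al. (2024) analyzed deep WeightNorm networks with smooth activations and fixed gains. Their Hessian and gradient bounds are deterministic and hold for all hidden weights, which suggests that a global theory is possible. However, their training guarantee assumes that a restricted strong convexity (RSC) parameter is positive at each step. It leaves open whether training can get stuck.

Without normalization this question has a long history. Yu and Chen (1995) claimed that wide sigmoid networks have no spurious local minima. Ding et al. (2019) refuted the claim, for generic inputs and at any width and depth. We show that normalization restores it in deep networks, provided that different neurons are normalized slightly differently.

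Our first contribution (Section 4) is a property of the first layer that holds for all values of its weights. The features of this layer may satisfy linear relations, but only $n^2/4$ neurons can be at a point where one of these relations also holds to first order. The proof uses a transcendence theorem of Ax (1971).

Our second contribution (Section 5) is the landscape theorem. With generic norms there are no spurious local minima, at a width independent of the depth. No neuron, connection or regularizer is added. We also show that the model of Cisneros-Velarde et al. does have spurious minima, so an arbitrarily small change of its norms removes them all.

Our third contribution (Section 6) is global convergence of gradient descent (GD) on a slightly perturbed objective with the same global minimizers. It requires no assumption on the trajectory or the learning rate.

The main obstacle in both theorems is rank collapse. At a critical point, the rows of a weight matrix that press against their spheres lie in the span of the $n$ incoming feature vectors. The matrix can therefore have low rank and block the backpropagated signal that would reveal a descent direction. Earlier analyses assume that such matrices have full rank. We derive the rank that we need from optimality.

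## 2 Related work

**WeightNorm and Other Normalizations.** Arora et al. (2019) proved that GD approaches stationarity for any learning rate on the scale-invariant weights, and we reuse their argument. Dukler et al. (2020) proved global convergence for wide, shallow, randomly initialized WeightNorm networks. For deep unnormalized networks, Du et al. (2019) and Allen-Zhu et al. (2019) obtain explicit rates near a random initialization. Our results cover the whole parameter space but give no rates.

**Landscapes of Wide Networks.** Nguyen and Hein (2017) showed that critical points satisfying rank and nondegeneracy conditions are optimal. Nguyen (2019) and Li et al. (2022) excluded bad valleys and basins. These results allow flat spurious minima, which arise by duplicating neurons (Fukumizu and Amari, 2000). Our counterexample is of this type. Results that exclude bad minima in nonlinear networks use additional structure, such as a special extra neuron (Liang et al., 2018; Kawaguchi and Kaelbling, 2020), noisy piecewise linear units (Soudry and Carmon, 2016), or a skip connection in a shallow model (Zimmermann et al., 2026).

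**Generic Perturbations.** The closest earlier idea is due to Liang et al. (2019). They give each rectified quadratic neuron its own regularization coefficient and show, by counting dimensions, that local minima have zero classification error. Our Corollary 4.1 is a count of the same kind. Lim et al. (2024) and Ziyin et al. (2025) break parameter symmetries with fixed random quantities. The latter use decay toward a random point, which is related to our perturbed objective. Moving between local minimizers along kernel directions is a technique used by Laurent and von Brecht (2018) for linear networks.

## 3 Problem setup: WeightNorm with neuron-dependent norms

The inputs $x_1,\dots,x_n\in\mathbb R^d$ form the rows of $X$, and the labels form $y\in\mathbb R^n$. The network has $L\ge1$ hidden layers of width $m$. Each hidden neuron $\nu=(l,j)$ has a trainable vector $W_\nu\neq0$ and a fixed positive definite matrix $M_\nu$. Its *effective weight* is
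$$w_\nu=\frac{W_\nu}{\|W_\nu\|_{M_\nu}},\qquad \|W\|_M=\sqrt{W^\top MW},$$
so $w_\nu$ ranges over an ellipsoid. The predictor and the loss are
$$\alpha^{(0)}(x)=x,\qquad \alpha^{(l)}_j(x)=\phi\big(w_{(l,j)}^\top\alpha^{(l-1)}(x)\big),\qquad f(\theta;x)=v^\top\alpha^{(L)}(x),$$
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(f(\theta;x_i)-y_i\big)^2 .$$
The choice $M_\nu=g_\nu^{-2}I$ is ordinary WeightNorm with fixed gains $g_\nu>0$. The model of Cisneros-Velarde et al. is $M_\nu=mI$ for all $\nu$.

**Assumption 1 (Activation function).** The activation $\phi:\mathbb R\to\mathbb R$ is a rational function of $e^z$, and $\phi'>0$.

**Assumption 2 (Input data).** We have $d\ge2$ and $\|x_i\|=1$ for all $i$.

Assumption 1 covers tanh and the logistic function. "Almost every" refers to surface measure for the inputs and to Lebesgue measure otherwise.

Let $Z^{(l)},H^{(l)}\in\mathbb R^{n\times m}$ hold the pre-activations and activations of layer $l$, with $H^{(0)}=X$. Let $U^{(l)}$ have the effective weights of layer $l$ as its rows. We regard $v$ as the only neuron of layer $L+1$, so that $U^{(L+1)}=v^\top$ and $Z^{(L+1)}=H^{(L)}v$. The errors $E^{(l)}=\partial\mathcal L/\partial Z^{(l)}$ satisfy
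$$E^{(L+1)}=\tfrac2n\big(H^{(L)}v-y\big),\qquad E^{(l)}=\big(E^{(l+1)}U^{(l+1)}\big)\odot\phi'(Z^{(l)}),\tag{1}$$
where $\odot$ is the entrywise product. For $\nu=(l,j)$, let $E_\nu$ be column $j$ of $E^{(l)}$. The unconstrained gradient in $w_\nu$ is $\nabla_\nu\mathcal L=H^{(l-1)\top}E_\nu$.

## 4 Characterizing the first layer of WeightNorm networks

Both main theorems rest on the results of this section, which are proved in Appendix B.

**Definition 4.1 (Tangency points).** For a subspace $N\subseteq\mathbb R^n$, let $\mathcal T(X,N)$ be the set of $w\in\mathbb R^d$ such that $\phi(Xw)\perp N$ and
$$X^\top\big(\delta\odot\phi'(Xw)\big)=0\quad\text{for some nonzero }\delta\in N.$$
We call $X$ *admissible* if no two inputs are parallel and $\mathcal T(X,N)$ is finite for every $N$.

**Lemma 4.1 (Generic inputs).** *Under Assumptions 1 and 2, almost every $X$ is admissible.*

If all neurons share one sphere, they can all sit at the same tangency point. Distinct ellipsoids prevent this.

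**Corollary 4.1 (Few tangent neurons).** *Let $X$ be admissible. For almost every choice of the matrices $M_\nu$, and also for almost every choice of scalar gains, each set $\mathcal T(X,N)$ meets at most $n^2/4$ of the first-layer ellipsoids.*

We call such a choice *regular*. Now fix a layer $2\le q\le L+1$ and a vector $\rho\in\mathbb R^n$. For $c\in\mathbb R^m$ and $l<q$, let $D^{(l)}(c)$ be the derivative of $\rho^\top H^{(q-1)}c$ with respect to $Z^{(l)}$. Thus
$$D^{(q-1)}(c)=(\rho c^\top)\odot\phi'(Z^{(q-1)}),\qquad D^{(l)}(c)=\big(D^{(l+1)}(c)\,U^{(l+1)}\big)\odot\phi'(Z^{(l)}).\tag{2}$$

**Lemma 4.2 (Bound on the signal at the first layer).** *Let the normalization be regular, and let the first-layer weights lie on their ellipsoids. Suppose that $H^{(q-1)\top}\rho=0$ and that a subspace $K\subseteq\mathbb R^m$ satisfies*
$$H^{(l-1)\top}D^{(l)}(c)=0\qquad\text{for all }c\in K,\ 1\le l<q.\tag{3}$$
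*Then, for each $i$, the linear map sending $c\in K$ to row $i$ of $D^{(1)}(c)$ has rank at most $n^2/4$.*

**Remark 4.1 (Independent inputs).** Linearly independent inputs have no tangency points. For them, $n^2/4$ can be replaced by $0$ throughout the paper. ∎

## 5 Landscape guarantees for WeightNorm

In this section the output vector $v$ is unconstrained. The proofs are in Appendix C.

**Theorem 5.1 (No spurious local minima at any depth).** *Under Assumptions 1 and 2, let $X$ be admissible, $y\in\mathbb R^n$, $L\ge1$ and*
$$m>n^2/4+n .$$
*For almost every choice of the matrices $(M_\nu)$, every local minimizer of $\mathcal L$ has zero loss.*

In particular, the conclusion holds with probability one after an arbitrarily small random perturbation, with a density, of the matrices $M_\nu=mI$. Some perturbation is necessary.

**Theorem 5.2 (Spurious minima under identical norms).** *Let $\phi=\tanh$ and $M_\nu=mI$. For all $L\ge1$, $m\ge2$, $d\ge2$ and $n\ge3$, there is a nonempty open set of training sets for which $\mathcal L$ has a local minimizer that is not global.*

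**Remark 5.1 (Stable points of training).** The Lyapunov stable equilibria of an analytic gradient flow are exactly the local minimizers (Absil and Kurdyka, 2006). In Theorem 5.2, gradient flow therefore fails from an open set of initializations, so a global guarantee for that model needs some hypothesis such as RSC. In Theorem 5.1, every stable equilibrium interpolates the data. ∎

**Remark 5.2 (Zero loss is attained).** For pairwise nonparallel vectors $h_i$, the functions $w\mapsto\phi(w^\top h_i)$ are linearly independent, since directional derivatives can annihilate all but any chosen one. By induction over the layers, some $(M,W)$ gives $H^{(L)}$ rank $n$. By analyticity almost every $(M,W)$ does. Hence minimizers exist for almost every $M$. ∎

## 6 Convergence guarantees for WeightNorm

Theorem 5.1 does not stop GD from approaching a degenerate saddle or sending $v$ to infinity. We now exclude both, using ordinary WeightNorm in every layer.

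Let $u_\nu=W_\nu/\|W_\nu\|$. Set $w_\nu=g_\nu u_\nu$ for the hidden neurons and $v=R\,u_{\rm out}$ for the output neuron, with all gains fixed. Write $u$ for the concatenation of all the $u_\nu$, including $u_{\rm out}$. For a fixed vector $b$, define
$$\widetilde{\mathcal L}(\theta)=e^{\langle b,u\rangle}\,\mathcal L(\theta).$$
This objective has the same zeros as $\mathcal L$, and the factor tends to one uniformly as $b\to0$. GD acts on $\theta=(W_\nu)$ by $\theta_{t+1}=\theta_t-\eta\nabla\widetilde{\mathcal L}(\theta_t)$. The next theorem is proved in Appendix D.

**Theorem 6.1 (Global convergence at any depth).** *Under Assumptions 1 and 2, let $X$ be admissible, $y\in\mathbb R^n$, $L\ge1$ and*
$$m>n^2/4+(L+1)n .$$
*For almost every pair $(g,b)$ with $\|b\|\le1$, there is $R_0$ such that the following hold for all $R\ge R_0$.*

1. *As a function of $u$, the objective $\widetilde{\mathcal L}$ has finitely many critical points with positive loss. Each has a direction of negative curvature.*
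2. *For every $\eta>0$ and almost every $\theta_0$, GD satisfies $\mathcal L(\theta_t)\to0$.*

**Remark 6.1 (Comparison with the RSC guarantee).** The guarantee of Cisneros-Velarde et al. needs a positive RSC parameter, a step size matched to the local smoothness, and an output layer that stays in a ball. Theorem 6.1 assumes nothing about the iterates. The loss may increase along the way, and neurons may rotate by any angle. ∎

**Remark 6.2 (The roles of $b$ and $R$).** The vector $b$ prevents rank collapse at critical points. Some lower bound on $R$ is needed for the labels to be reachable, but our $R_0$ is not explicit. It depends on the architecture, the data, $g$ and $b$. ∎

## 7 Conclusion

Small differences between the normalizations of neurons remove all spurious local minima from deep feedforward networks. With generic gains, a large output gain and a small perturbation of the objective, GD converges globally. These results are qualitative and concern the training loss only. We leave open whether scalar gains suffice in Theorem 5.1, whether Theorem 6.1 holds with $b=0$, and whether Lemma 4.1 extends to activations such as softplus.

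## References

- P.-A. Absil, K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 2006.
- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.
- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.
- P. Cisneros-Velarde, Z. Chen, S. Koyejo, A. Banerjee. Optimization and generalization guarantees for weight normalization. arXiv:2409.08935, 2024.
- T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 1994.
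- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 1996.
- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.
- Y. Dukler, Q. Gu, G. Montúfar. Optimization theory for ReLU neural networks trained with normalization layers. *ICML*, 2020.
- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- V. Guillemin, A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- K. Kawaguchi, L. Kaelbling. Elimination of all bad local minima in deep learning. *AISTATS*, 2020.
- T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. *ICML*, 2018.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of basins. *SIAM Journal on Optimization*, 2022.
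- S. Liang, R. Sun, J. Lee, R. Srikant. Adding one neuron can eliminate all bad local minima. *NeurIPS*, 2018.
- S. Liang, R. Sun, R. Srikant. Revisiting landscape analysis in deep neural networks: eliminating decreasing paths to infinity. arXiv:1912.13472, 2019.
- D. Lim, T. Putterman, R. Walters, H. Maron, S. Jegelka. The empirical impact of neural parameter symmetries, or lack thereof. *NeurIPS*, 2024.
- Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.
- Q. Nguyen, M. Hein. The loss surface of deep and wide neural networks. *ICML*, 2017.
- T. Salimans, D. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.
- D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.
- X.-H. Yu, G.-A. Chen. On the local minima free condition of backpropagation learning. *IEEE Transactions on Neural Networks*, 1995.
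- J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
- L. Ziyin, Y. Xu, I. Chuang. Remove symmetries to control model expressivity and improve optimization. *ICLR*, 2025.

## A Auxiliary results

"Definable" refers to the o-minimal structure $\mathbb R_{\rm an,exp}$. It contains every set described by a first-order formula in polynomials and the exponential function, including all sets of local minimizers used below. We use the following facts (van den Dries, 1998; van den Dries and Miller, 1994, 1996).

**(F1) Dimension.** A definable subset of $\mathbb R^p$ either has nonempty interior, or has dimension less than $p$ and a null closure. Discrete definable sets and null definable subsets of $\mathbb R$ are finite. Projections do not increase dimension. If the fibers of a definable map $A\to B$ have dimension at most $k$, then $\dim A\le\dim B+k$.

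**(F2) Choice.** If $A\subseteq\mathbb R^p\times\mathbb R^{p'}$ is definable, some definable map on its projection to $\mathbb R^p$ has its graph in $A$. A definable map on an open set is analytic on some ball. If its domain contains $\{(g,\tau):g\in\Omega,\ 0<\tau<\tau_0(g)\}$, with $\Omega$ open and $\tau_0>0$, it is analytic on some product $\Omega'\times(0,\tau_1)$ with $\Omega'\subseteq\Omega$ a ball.

**(F3) Growth.** Facts (F1) and (F2) also hold within the class of globally subanalytic sets. A positive globally subanalytic function on $(0,\tau_1)$ is asymptotic to $C\tau^\kappa$ as $\tau\to0$, with $C>0$ and $\kappa\in\mathbb Q$.

We also use the following theorem.

**(F4) Ax (1971).** Let $z_1,\dots,z_p$, with $p\ge1$, be real analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(z_1,\dots,z_p,e^{z_1},\dots,e^{z_p})$ has transcendence degree at least $p+1$ over $\mathbb R$.

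## B The first layer of WeightNorm networks

### B.1 Proof of Lemma 4.1

Inputs containing a parallel pair form a null set. A definable set is infinite exactly when one of its coordinate projections contains an interval. Hence the set of $X$ for which some $\mathcal T(X,N)$ is infinite is definable. Suppose it is not null.

Work in a semialgebraic chart of the input space and apply (F2) twice: first to select the subspace and the interval, then to select the point. We obtain an open set $O$ of inputs, an interval $I$, and analytic maps
$$A:O\to\mathbb R^{n\times k},\qquad w:O\times I\to\mathbb R^d.$$
Here $A(X)$ has rank $k$, one fixed coordinate of $w(X,s)$ equals $s$, and $w(X,s)\in\mathcal T(X,\operatorname{range}A(X))$.

Fix $X\in O$ with no parallel pair, and put $z(s)=Xw(X,s)$. Let $\mathbb K=\mathbb R(e^{z_1},\dots,e^{z_n})$, a field of meromorphic functions of $s$. By Assumption 1 it contains every $\phi(z_i)$ and $\phi'(z_i)$.

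The matrix $X^\top\operatorname{diag}(\phi'(z))A$ has entries in $\mathbb K$ and has rank less than $k$ for every $s$. It therefore annihilates a nonzero vector $\gamma\in\mathbb K^k$. The vector $\delta=A\gamma\in\mathbb K^n$ is nonzero and satisfies
$$\sum_i\delta_i\phi'(z_i)x_i=0 .\tag{4}$$

Now differentiate the identity $A(X)^\top\phi(Xw(X,s))=0$ with respect to $X$, moving only $x_i$, in a direction $\xi\perp x_i$. Multiply the result by $\gamma^\top$. The term containing the derivative of $w$ vanishes by (4), which leaves
$$\gamma^\top\dot A^\top\phi(z)+\delta_i\,\phi'(z_i)\,\xi^\top w=0 .$$
The matrix $\dot A$ does not depend on $s$. Hence $\xi^\top w\in\mathbb K$ whenever $\delta_i\ne0$ and $\xi\perp x_i$.

By (4), at least two entries of $\delta$ are nonzero. The orthogonal complements of the two corresponding inputs span $\mathbb R^d$. So every coordinate of $w$, and hence every $z_i$, lies in $\mathbb K$. In particular $s\in\mathbb K$, so some $z_i$ is nonconstant.

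Relabel so that $z_1,\dots,z_p$ is a maximal subfamily that is independent over $\mathbb Q$ modulo constants. Every $e^{z_i}$ is algebraic over $\mathbb R(e^{z_1},\dots,e^{z_p})$, so $\mathbb K$ has transcendence degree at most $p$. But $\mathbb K$ contains $z_1,\dots,z_p$ and their exponentials, which contradicts (F4). ∎

### B.2 Proof of Corollary 4.1

Fix $k$ and a set $J$ of more than $n^2/4$ first-layer neurons. Consider the definable set of pairs $(N,M)$ such that $\dim N=k$ and every ellipsoid in $J$ meets $\mathcal T(X,N)$.

For fixed $N$, each $M_\nu$ with $\nu\in J$ lies on one of finitely many hyperplanes $\{w^\top M_\nu w=1\}$. So the fiber over $N$ has codimension at least $|J|$. The subspaces $N$ form a set of dimension $k(n-k)<|J|$. By (F1), the projection to the space of matrices is null.

Take the union over $k$ and $J$. For scalar gains, finitely many values $g_\nu=\|w\|$ replace the hyperplanes. ∎

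### B.3 Proof of Lemma 4.2

Write $D^{(1)}(c)=\Delta(c)\odot\phi'(Z^{(1)})$, where $\Delta(c)=\rho c^\top$ if $q=2$ and $\Delta(c)=D^{(2)}(c)U^{(2)}$ otherwise. In both cases the hypotheses put the columns of $\Delta(c)$ in $N=\ker H^{(1)\top}$.

Suppose that column $j$ of $D^{(1)}(c)$ is nonzero for some $c\in K$. Let $\delta$ be column $j$ of $\Delta(c)$, and let $w=w_{(1,j)}$. Then $\delta\in N\setminus\{0\}$ and $\phi(Xw)\perp N$. By (3) with $l=1$, also $X^\top(\delta\odot\phi'(Xw))=0$. So $w\in\mathcal T(X,N)$. Regularity allows at most $n^2/4$ such indices $j$. ∎

## C Local minima of WeightNorm networks

### C.1 Relaxing the constraints

Fix $X$ and $y$. In this appendix $\theta$ denotes the effective weights together with $v$. Normalization is an open map onto the ellipsoids, so it suffices to study local minimizers there.

Let $\Theta(M)$ be defined by $\|w_\nu\|_{M_\nu}=1$ in layer $1$ and $\|w_\nu\|_{M_\nu}\le1$ in layers $2,\dots,L$, with $v$ free.

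**Lemma C.1.** *If $m>n$, a local minimizer on the ellipsoids is a local minimizer on $\Theta(M)$.*

*Proof.* Take a nearby point of $\Theta(M)$. For a neuron $\nu$ in layer $l\in\{2,\dots,L\}$, choose $c\in\ker H^{(l-1)}$ with $\|c\|_{M_\nu}=1$ and $c^\top M_\nu w_\nu\ge0$. Then $w_\nu+sc$ lies on the ellipsoid for some $0\le s\le(1-\|w_\nu\|_{M_\nu}^2)^{1/2}$. These moves are small and change no activation. We obtain a nearby point on the ellipsoids with the same loss. ∎

At a local minimizer on $\Theta(M)$, the gradient in $v$ vanishes and each hidden neuron satisfies
$$\nabla_\nu\mathcal L=\lambda_\nu M_\nu w_\nu,\qquad\lambda_\nu=w_\nu^\top\nabla_\nu\mathcal L .\tag{5}$$
We call a neuron in layers $2,\dots,L+1$

- *pinned* if $\nabla_\nu\mathcal L\ne0$;
- *loose* if $\nabla_\nu\mathcal L=0$ but $E_\nu\ne0$;
- *interior* if it is the output neuron or $\|w_\nu\|_{M_\nu}<1$.

A pinned neuron lies on its ellipsoid. If the loss is positive, the output neuron is loose. So it suffices to show that, for almost every $M$, no local minimizer has a loose neuron.

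### C.2 Families of local minimizers

A *branch* consists of an open set $\Omega$, an open ball $\mathbb B$, and an analytic map $M\mapsto\theta(M)$ on $\Omega$ such that $\theta(M)$ minimizes $\mathcal L$ on $\Theta(M)\cap\mathbb B$. We write $V(M)=\mathcal L(\theta(M))$.

Suppose that every $M$ in an open set has a local minimizer with a given definable property. Then there is a branch with that property. Indeed, (F2) selects the minimizer and a radius of minimality analytically, and shrinking $\Omega$ gives a common ball. By (F1), we may also assume that any definable attribute with finitely many values is constant along the branch.

**Lemma C.2.** *Every branch has the following properties.*

(a) *For each $M\in\Omega$, all minimizers on $\Theta(M)\cap\mathbb B$ have the same multipliers $\lambda_\nu$.*

(b) *If $\nu$ is loose along the branch, then each $M\in\Omega$ has a local minimizer at which $\nu$ is loose and interior.*

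(c) *If all neurons of a nonempty set $P$ are pinned along the branch, then the image of $M\mapsto(w_\nu(M))_{\nu\in P}$ has nonempty interior in $\mathbb R^{m|P|}$.*

*Proof.* (a) This is the envelope argument. Let $M^s$ be $M$ with $M_\nu$ replaced by $M_\nu/s^2$. Take any minimizer and multiply its weight $w_\nu$ by $s$. For $s$ near $1$, the resulting point lies in $\Theta(M^s)\cap\mathbb B$. Its loss is at least $V(M^s)$, with equality at $s=1$. Hence
$$\lambda_\nu=\frac{d}{ds}V(M^s)\Big|_{s=1},\tag{6}$$
which does not depend on the minimizer.

(b) The output neuron is always interior, so let $\nu$ be hidden. Applying (6) along the branch shows that $V(M^s)$ is constant near $s=1$. For $s$ slightly below $1$, the point $\theta(M^s)$ lies in $\Theta(M)\cap\mathbb B$ and has loss $V(M)$. It is therefore a local minimizer for $M$, and $\|w_\nu\|_{M_\nu}\le s<1$.

(c) Fix $M^0\in\Omega$, with weights $w^0_\nu$. For small $e=(e_\nu)_{\nu\in P}$, set
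$$M_\nu(e)=M^0_\nu+e_\nu w_\nu^{0\top}+w^0_\nu e_\nu^\top\qquad(\nu\in P),$$
and leave the other matrices unchanged. We show that $e\mapsto(w_\nu(M(e)))_{\nu\in P}$ is injective near $0$. Invariance of domain then proves the claim.

Suppose that $e$ and $e'$ give the same weights on $P$. Then $\theta(M(e))$ and $\theta(M(e'))$ are feasible for both problems. So they have equal loss, and $\theta(M(e))$ is a minimizer for both.

Apply (5) at this point for both problems. Since $\lambda_\nu\ne0$ for $\nu\in P$, we get $M_\nu(e)w_\nu=M_\nu(e')w_\nu$, that is,
$$\big[(w_\nu^{0\top}w_\nu)I+w^0_\nu w_\nu^\top\big](e_\nu-e'_\nu)=0 .$$
The matrix in brackets is positive definite at $w_\nu=w_\nu^0$, hence invertible nearby. Thus $e=e'$. ∎

### C.3 Finishing the proof of Theorem 5.1

For $2\le q\le L+1$, let $\mathcal B_q$ be the definable set of $M$ for which some local minimizer on $\Theta(M)$ has a loose neuron in layer $q$. Suppose that some $\mathcal B_q$ is not null, and take the least such $q$.

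By (F1) and Corollary 4.1, there is an open set of regular $M$ in $\mathcal B_q$ that misses $\mathcal B_2,\dots,\mathcal B_{q-1}$. By Lemma C.2(b), after shrinking this set, each of its members has a local minimizer $\theta$ with a loose interior neuron $\nu$ in layer $q$.

*Step 1: moves that preserve the loss.* Put $\rho=E_\nu\ne0$ and $K=\ker H^{(q-1)}$. Then $H^{(q-1)\top}\rho=0$ and $\dim K\ge m-n$.

For $c\in K$, let $\theta_c$ be obtained by adding $c$ to the weight of $\nu$. This changes no activation, so $\theta_c$ is a local minimizer for small $c$. By (1), the errors in layers $l\ge q$ are unchanged, and
$$E^{(l)}(\theta_c)=E^{(l)}(\theta)+D^{(l)}(c)\qquad(l<q).\tag{7}$$
The vector $\rho$, the space $K$ and the maps $D^{(l)}$ are the same at $\theta$ and at $\theta_c$.

*Step 2: the signal passes through pinned neurons only.* Let $J_l$ be the set of $j$ such that column $j$ of $D^{(l)}(c)$ is not identically zero on $K$. For $j\in J_l$, column $j$ of (7) vanishes at most on a proper affine subspace of $K$.

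Replace $\theta$ by $\theta_c$ for a small $c$ outside these finitely many subspaces. Then every neuron in every $J_l$ has nonzero error. Layers $2,\dots,q-1$ contain no loose neurons, so all neurons in $J_2,\dots,J_{q-1}$ are pinned.

*Step 3: pinned neurons lose no signal.* The properties obtained so far are definable. Choose a branch that has them, with $\nu$ and the sets $J_l$ constant. By Lemma C.2(c), there is $M$ on this branch such that, for each $2\le l<q$, the rows of $U^{(l)}$ indexed by $J_l$ are linearly independent. (For $q=2$, any $M$ on the branch will do.)

Fix this $M$ and an index $i$ with $\rho_i\ne0$. Since $\phi'>0$, row $i$ of $D^{(q-1)}(c)$ depends injectively on $c\in K$. For $2\le l<q$, row $i$ of $D^{(l)}(c)$ is supported in $J_l$, and multiplication by $U^{(l)}$ is injective on such rows. By (2) and downward induction, row $i$ of $D^{(1)}(c)$ depends injectively on $c\in K$. This map has rank at least $m-n>n^2/4$.

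*Step 4: the contradiction.* For small $c\in K$, both $\theta(M)$ and $\theta(M)_c$ minimize $\mathcal L$ on $\Theta(M)\cap\mathbb B$. They have the same weights below layer $q$. By Lemma C.2(a) and (5), they have the same gradients there.

By (7), this gives (3) for small $c\in K$, and then for all $c\in K$ by linearity. Lemma 4.2 now bounds the rank in Step 3 by $n^2/4$, a contradiction. So every $\mathcal B_q$ is null. ∎

### C.4 Proof of Theorem 5.2

Let $g=1/\sqrt m$, and let $T_k$ be the $k$-th iterate of tanh, with $T_0(z)=z$. For a unit vector $u\in\mathbb R^d$ and $a>0$, consider the *aligned network*. Its first-layer directions all equal $u$, its other hidden directions all equal $\mathbf 1/\sqrt m$, and $v=a\mathbf 1/m$.

Its output on $x_i$ is $aT_L(z_i)$, where $z_i=g\,u^\top x_i$. Put $r_i=aT_L(z_i)-y_i$. The pair $(u,a)$ is critical among aligned networks exactly when
$$\sum_ir_iT_L(z_i)=0,\qquad\sum_ir_iT_L'(z_i)\,x_i\in\mathbb Ru .\tag{8}$$

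*Second-order expansion.* Assume (8). Replace each hidden direction $p$ by $(1-\|\xi_j^{(l)}\|^2)^{1/2}p+\xi^{(l)}_j$ with $\xi^{(l)}_j\perp p$. Let a bar denote the average over the neurons of a layer. Up to $O(\|\xi\|^3)$,
$$Z^{(1)}_{ij}=z_i+g\,x_i^\top\xi^{(1)}_j-\tfrac12\|\xi^{(1)}_j\|^2z_i,$$
$$Z^{(l)}_{ij}=\bar H^{(l-1)}_i-\tfrac12\|\xi^{(l)}_j\|^2T_{l-1}(z_i)+\mathbb 1_{[l=2]}\,g^2\phi'(z_i)\sum_k(\xi^{(2)}_j)_k\,x_i^\top\xi^{(1)}_k\qquad(l\ge2).$$
There is no cross term for $l\ge3$, because the neurons of layer $l-1$ then agree to first order.

Let $G_j=\sum_ir_iH^{(L)}_{ij}$. By (8), the constant, linear and cross terms of $G_j$ vanish. Thus $G_j=O(\|\xi\|^2)$ and $\bar G=\frac12Q(\xi)+O(\|\xi\|^3)$, where
$$Q(\xi)=\sum_{l=1}^L\frac{\mu_l}{m}\sum_j\|\xi^{(l)}_j\|^2+g^2\sum_ir_i\Big[T'_{L-1}(\phi(z_i))\,\frac{\phi''(z_i)}m\sum_j(x_i^\top\xi^{(1)}_j)^2+T''_{L-1}(\phi(z_i))\,\phi'(z_i)^2(x_i^\top\bar\xi^{(1)})^2\Big],$$
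$$\mu_l=-\sum_ir_i\,T'_{L-l+1}(T_{l-1}(z_i))\,T_{l-1}(z_i).$$

Suppose that $Q$ is positive definite. For nearby parameters $(\xi,v')$, convexity of the square and (8) show that the loss changes by at least
$$\frac2n\sum_jv'_jG_j=\frac anQ(\xi)+O\big(\|\xi\|^3+\|v'-v\|\,\|\xi\|^2\big)\ge0.$$
So the aligned network is a local minimizer.

It is not global. Move all output weight to the first neuron of layer $L$, and then rotate the second neuron of that layer slightly. The output is unchanged, and now $G_2=m\bar G>0$. A small negative $v_2$ lowers the loss.

*A training set with $Q\succ0$.* Take $a=1$, $u=x_1=e_1$ and $x_{2,3}=(e_1\pm e_2)/\sqrt2$, with any further inputs arbitrary. Choose the labels so that
$$r_1=\frac1{T_L(g)},\qquad r_2=r_3=-\frac1{2T_L(g/\sqrt2)},\qquad r_i=0\quad(i>3).$$
Then (8) holds.

The function $\psi(z)=z\phi'(z)/\phi(z)=2z/\sinh(2z)$ is positive and strictly decreasing for $z>0$. By the chain rule,
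$$\mu_l=\prod_{k=l-1}^{L-1}\psi\big(T_k(g/\sqrt2)\big)-\prod_{k=l-1}^{L-1}\psi\big(T_k(g)\big)>0 .$$
In the second sum of $Q$, the term $i=1$ vanishes because $\xi^{(1)}_j\perp x_1$. The terms $i=2,3$ are nonnegative, because $r_i<0$ and every $T_k$ is increasing and concave on $(0,\infty)$. Hence $Q\succ0$.

*Openness.* Among aligned networks, the second-order term of $n\mathcal L$ is $Q$ plus the squared first-order change of the outputs. The first summand is positive whenever $u$ moves, and the second is positive when only $a$ moves. So $(e_1,1)$ is a nondegenerate critical point.

By the implicit function theorem, every nearby training set has a nearby solution of (8). By continuity, $Q$ remains positive definite there. ∎

## D Training WeightNorm networks by gradient descent

Put $\tau=1/R$, $F(u)=H^{(L)}u_{\rm out}$ and $r=F-\tau y$. Where $r\ne0$, we have $\widetilde{\mathcal L}=(R^2/n)e^{J}$ with
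$$J=\log\|r\|^2+\langle b,u\rangle .$$
Critical points and Hessians refer to the product of unit spheres unless stated otherwise.

### D.1 Two consequences of generic gains

**Lemma D.1.** *For almost every $g$, the following holds. Let $\Psi=\rho^\top H^{(L)}c$, viewed as a function of the hidden directions and of $\rho\in\mathbb R^n$ and $c\in\mathbb R^m$. At every critical point of $\Psi$, the unconstrained gradient of $\Psi$ in every hidden effective weight vanishes.*

*Proof.* Regard $g$ as a further variable. The set $\{\Psi=0,\ \partial_g\Psi\ne0\}$ is a smooth hypersurface. Its projection to $g$ fails to be a submersion exactly where the derivatives of $\Psi$ in all other variables vanish. By Sard's theorem, this happens only over a null set of $g$.

Every critical point of $\Psi$ has $\Psi=0$, by linearity in $c$. So for all remaining $g$, every critical point has $\partial_g\Psi=0$. These derivatives are the radial components of the gradients, and the tangential components vanish by criticality. ∎

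**Lemma D.2.** *Fix $b$. For almost every $g$, there are $C,\tau_1>0$ such that $\|\partial_gJ\|\le C$ at every critical point of $J$ with $0<\tau<\tau_1$.*

*Proof.* Restrict $g$ to a compact box. Then $\phi$ is evaluated only on a bounded interval, and the derivatives of $J$ contain no logarithm. So $\|r\|$, $\partial_gJ$ and the set of critical points are globally subanalytic.

Fix $\nu$. Let $S(g,\tau)\in[0,\infty]$ be the supremum of $|\partial_{g_\nu}J|$ over the critical points, taken to be $0$ if there are none. It has a limit as $\tau\to0$. Suppose that this limit is infinite on a set of $g$ that is not null.

By (F1) and (F2), there is an analytic, globally subanalytic selection of critical points $u(g,\tau)$ on some $\Omega'\times(0,\tau_1)$ with
$$|\partial_{g_\nu}J|\ge\min\{S(g,\tau)/2,\ 1/\tau\}>0.$$
Let $V(g,\tau)$ be the value of $J$ along this selection. By criticality, $\partial_{g_\nu}V=\partial_{g_\nu}J$. This derivative has constant sign and diverges as $\tau\to0$.

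Take a segment in $\Omega'$ parallel to the $g_\nu$ axis. By Fatou's lemma, $|V(g,\tau)-V(g',\tau)|\to\infty$ for any two distinct points $g,g'$ on it.

On the other hand, (F3) applied to $\|r\|^2$ gives $V(g,\tau)=\kappa(g)\log\tau+O(1)$ with $\kappa(g)$ rational. The segment is uncountable, so two of its points have the same $\kappa$. For these points the difference stays bounded, a contradiction. ∎

### D.2 Proof of Theorem 6.1, part 1

A smooth function on an embedded manifold becomes a Morse function after adding almost any linear function (Guillemin and Pollack, 1974, Section 1.7). By Fubini's theorem and (F1), for almost every $(g,b)$ the function $J$ is Morse for all but finitely many $\tau$. Its critical points are then finite in number.

Fix such a pair for which, in addition, the gains are regular and the conclusions of Lemmas D.1 and D.2 hold. We also require that the $m\times m$ matrices $B^{(l)}$ with rows $b_{(l,j)}$ be invertible for $2\le l\le L$. These conditions exclude only a null set.

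It remains to show that, for small $\tau$, no critical point of $J$ has a positive semidefinite Hessian. Suppose that such points exist along a sequence $\tau\to0$. Pass to a subsequence on which $u$ converges and $r/\|r\|\to\rho$.

*Step 1: the residual tends to zero.* Choose a unit vector $c\in\ker H^{(L)}$ orthogonal to $u_{\rm out}$. Along the curve $u_{\rm out}\cos s+c\sin s$, the output is $F\cos s$. The second-order condition gives
$$\frac{2\,r^\top F}{\|r\|^2}+\langle b_{\rm out},u_{\rm out}\rangle\le0 .$$
Since $F=r+\tau y$ and $\|b\|\le1$, it follows that $\|r\|\le2\tau\|y\|$. Hence $F=0$ at the limit.

Stationarity gives $\|dF^\top r\|/\|r\|\le\|r\|/2\to0$. In the output block, this says that $H^{(L)\top}\rho$ is parallel to $u_{\rm out}$ at the limit. Its inner product with $u_{\rm out}$ is $\rho^\top F=0$. Therefore $H^{(L)\top}\rho=0$.

*Step 2: many directions satisfy (3).* On $\ker dF$, which has codimension at most $n$, the Hessian of $\log\|r\|^2$ equals $2\|r\|^{-2}\sum_ir_i\operatorname{Hess}F_i$. The Hessian of $\langle b,u\rangle$ is bounded. Multiply the second-order condition by $\|r\|$ and pass to the limit. We find that the Hessian $\mathcal H$ of $\rho^\top F$ at the limit has at most $n$ negative eigenvalues.

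At the limit, let $K_0=\ker H^{(L)}\cap u_{\rm out}^\perp$, viewed as a space of variations of $u_{\rm out}$. Since $H^{(L)}$ has rank at most $n-1$, we have $\dim K_0\ge m-n$. The output stays zero along the geodesics in these directions, so $c^\top\mathcal Hc=0$ on $K_0$.

Let $K$ consist of the vectors of $K_0$ orthogonal to all eigenvectors of $\mathcal H$ with negative eigenvalues. Then $\dim K\ge m-2n$, and $\mathcal Hc=0$ for $c\in K$.

The hidden components of $\mathcal Hc$ are the derivatives of $\Psi=\rho^\top H^{(L)}c$ in the hidden directions. We also have $H^{(L)}c=0$ and $H^{(L)\top}\rho=0$. So each $c\in K$ gives a critical point of $\Psi$. By Lemma D.1, condition (3) holds with $q=L+1$.

*Step 3: the weight matrices keep their rank.* Along the sequence, the Euclidean gradient of $\log\|r\|^2$ in a direction $u_\nu$ of layer $l$ lies in the row space of $H^{(l-1)}$. Stationarity therefore gives
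$$\lambda_\nu u_\nu-b_\nu\in\operatorname{rowspace}H^{(l-1)},\qquad\lambda_\nu=g_\nu\,\partial_{g_\nu}J+\langle b_\nu,u_\nu\rangle .$$
Hence
$$\operatorname{rank}\big(\operatorname{diag}(\lambda_\nu/g_\nu)\,U^{(l)}-B^{(l)}\big)\le n .$$
By Lemma D.2 the $\lambda_\nu$ are bounded. This inequality therefore passes to the limit along a further subsequence. Since $B^{(l)}$ is invertible, the limiting $U^{(l)}$ has rank at least $m-n$ for $2\le l\le L$.

*Step 4: the contradiction.* Choose $i$ with $\rho_i\ne0$. By (2), row $i$ of $D^{(1)}(c)$ is obtained from $c$ by multiplying by invertible diagonal matrices and by $U^{(L)},\dots,U^{(2)}$. On $K$, this map has rank at least
$$m-2n-(L-1)n>n^2/4 .$$
This contradicts Lemma 4.2. ∎

### D.3 Proof of Theorem 6.1, part 2

*The gradients tend to zero.* We follow Arora et al. (2019). Let $\gamma_\nu$ be the spherical gradient of $\widetilde{\mathcal L}$ in $u_\nu$, and put $a_\nu=\|W_\nu\|^2/\eta$. Since $\gamma_\nu\perp u_\nu$, one step of GD gives
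$$u_\nu^+=\frac{u_\nu-\gamma_\nu/a_\nu}{\|u_\nu-\gamma_\nu/a_\nu\|},\qquad a_\nu^+=a_\nu+\frac{\|\gamma_\nu\|^2}{a_\nu}.$$
By scale invariance and compactness, the Euclidean Hessian of $\widetilde{\mathcal L}$ is bounded by some $\beta$ on the region where every $\|W_\nu\|\ge1$. This region contains the segment from $(u_\nu)$ to $(u_\nu-\gamma_\nu/a_\nu)$. Hence
$$\widetilde{\mathcal L}^+\le\widetilde{\mathcal L}-\sum_\nu\Big(1-\frac{\beta}{2a_\nu}\Big)(a_\nu^+-a_\nu).\tag{9}$$

For each $\nu$, the increments made while $a_\nu<\beta$ total at most $\beta+\sup\|\gamma_\nu\|^2/a_\nu(0)$, and their coefficients in (9) are bounded. All later increments have coefficient at least $1/2$. Summing (9) and using $\widetilde{\mathcal L}\ge0$ shows that every $a_\nu$ converges to a finite limit. Thus $\sum_t\|\gamma_\nu(t)\|^2<\infty$, and $u(t+1)-u(t)\to0$.

The limit set of $u(t)$ is therefore connected and consists of critical points. By part 1, it either lies in $\{\mathcal L=0\}$ or is a single saddle. In the first case $\mathcal L(\theta_t)\to0$. In the second case, $\theta_t$ converges to a fixed point of the GD map $\mathcal G$ whose Jacobian is symmetric and has spectral radius $\sigma>1$.

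*The second case occurs only on a null set.* We adapt the argument of Lee et al. (2016), without assuming that $\mathcal G$ is invertible.

At such a fixed point, let $P$ be the orthogonal projection onto the eigenspaces whose eigenvalues have modulus $\sigma$. Let $\sigma'\in[1,\sigma)$ bound the other moduli. Choose $0<\varepsilon<(\sigma-\sigma')/4$ and a ball on which the Jacobian stays within $\varepsilon$ of its value at the fixed point.

Suppose that two points of the ball have a difference $\Delta\ne0$ with $\|(I-P)\Delta\|\le\|P\Delta\|$. The difference $\Delta^+$ of their images satisfies
$$\|P\Delta^+\|\ge(\sigma-2\varepsilon)\|P\Delta\|,\qquad\|(I-P)\Delta^+\|\le(\sigma'+2\varepsilon)\|P\Delta\| .$$
So the cone condition persists and the difference grows geometrically. The two orbits cannot both remain in the ball. The points whose orbits do remain therefore lie on a Lipschitz graph over $\ker P$, which is a null set.

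Countably many such balls cover all these fixed points. Every orbit in the second case eventually enters one of the corresponding null sets.

Finally, $\det(I-\eta\nabla^2\widetilde{\mathcal L}(\theta))$ is analytic on the connected set where all $W_\nu\ne0$. It tends to $1$ when $\theta$ is scaled to infinity, so it vanishes only on a null set. Elsewhere $\mathcal G$ is a local diffeomorphism. Preimages of null sets under $\mathcal G$ and its iterates are therefore null. Hence the initializations that lead to the second case form a null set. ∎
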